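# PAC-Learning Communicative Networks at Every Rate of Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** He (2021) bounded the generalization error on a network of $N$ communicating vertices observed for $T$ rounds. He assumed that history $k$ rounds old moves the law of a vertex by at most $k_0\rho^k/N$ in total variation, and conjectured that weaker conditions suffice. We replace $k_0\rho^k/N$ by an arbitrary nonincreasing profile $\theta(k)$. Let $\tau(u)$ count the lags with $\theta(k)>u$. For classes of VC dimension $d\le NT$, we show that the worst-case uniform deviation has order

$$\sqrt{\frac d{NT}}+\int_0^1\min\Big\{1,\sqrt{\frac{d\,\tau(u)\log(e/u)}T}\Big\}\,du .$$

The upper bound holds for all $d$ and has a high-probability form. Halfspaces attain it for every profile when $d\ge\log\log(8T)$, and for all $d$ when the profile is geometric. In particular, the independent-sample rate survives when $1/N$ is relaxed to $1/\sqrt{N\log N}$ and, simultaneously, $\rho^k$ is relaxed to $k^{-\gamma}$ with $\gamma>1/2$. Neither threshold can be improved.

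**Keywords:** PAC-learnability, uniform ergodicity, dependent data, VC dimension

## 1 Introduction

Consider a network whose vertices each produce a labeled example in every round and then exchange messages. The messages alter the distribution of later examples. We ask how strong and how persistent this effect can be before empirical risk stops being a good estimate of risk.

He (2021) formalized the problem through random graph processes. His main theorem, combined with his bound on the structural Rademacher complexity, gives the rate $\sqrt{d/(NT)}$. Its ergodicity assumption is restrictive in two ways. Messages must be forgotten geometrically fast, and the entire past may affect a vertex by only $O(1/N)$. His first two open problems ask for a better bound and for weaker conditions.

We answer both. Theorem 3 bounds the uniform deviation, and hence the excess risk of empirical risk minimization (ERM), for every profile $\theta$. It assumes no stationarity, Markov property or sparsity. Theorem 4 gives the matching lower bound. Together they show that the rate $\sqrt{d/(NT)}$ holds for all $d$ and $T$ **if and only if**

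$$\int_0^1\sqrt{\tau(u)\log(e/u)}\,du=O(N^{-1/2}).$$

Theorem 6 shows that no learner can improve the communication term by more than its logarithmic factor.

There are two difficulties. **(1)** The assumption concerns one future vertex at a time, so distant blocks of data need not be close to independent. We follow the successive forecasts of each round and stop them, point by point, when they first exceed twice the marginal law. This splits the empirical measure into martingales whose conditional intensities are dominated by one deterministic measure. **(2)** A matching lower bound must make all values of $u$ contribute at once, without spending $d$ new dimensions on each. We schedule the coordinates of one halfspace so that different scales use different binary digits of the same coordinates at different times.

## 2 Related Works

Three lines of work are relevant. The first concerns empirical processes of mixing sequences. For VC classes, the rate $T^{-1/2}$ is known under $\beta$-mixing coefficients $O(k^{-\gamma})$ with $\gamma>1$ (Arcones and Yu, 1994), and under summable coefficients (Rio, 1998). For $\gamma<1$, Yu (1994) obtains essentially $T^{-\gamma/(1+\gamma)}$. Doukhan, Massart and Rio (1995) and Deb and Mukherjee (2024) treat bracketing classes; integrals of an inverse mixing rate appear in the former. These results constrain the joint law of the whole future. Our condition is uniform over the past but constrains only one future example. It follows from $\phi$-mixing and is incomparable with $\beta$-mixing.

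For a single function, the exponent $1/2$ is that of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005), whose use of dyadic lags we follow. Cuny (2014) extends that theory to Banach spaces under geometric hypotheses, which do not cover the supremum norm over a general VC class.

The second line concerns data on networks. Dagan et al. (2019) studied learning under Dobrushin's condition, and Chen, Liang and Wang (2026) obtained the optimal VC rate in that setting. Dobrushin's condition requires the total influence on each example to be below one. In our model an example may be a deterministic function of the others.

The third line is smoothed online learning, where conditional laws have bounded density with respect to a fixed measure. Haghtalab, Roughgarden and Shetty (2021) control the approximation error of a net by embedding adaptive samples in independent ones, and they show that adaptivity costs a logarithm. Haghtalab et al. (2022) use Poissonization in that setting. The tools in Section 4 and the successive refinement in our lower bound build on these ideas. Our conditional laws may have singular parts, so those results do not apply directly. The stopping argument that overcomes this is in the spirit of the Calderón–Zygmund decomposition and of Gundy (1968).

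## 3 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 3.1 Random Graph Process (RGP)

In round $t\in[T]$, a deterministic set $\mathcal V_t$ of $N_t\ge N$ vertices is active. Vertex $j$ produces $Z_{t,j}=(X_{t,j},Y_{t,j})\in\mathbb X\times\{\pm1\}$. The examples are adapted to a filtration $(\mathcal F_t)$, which is trivial for $t\le0$ and constant for $t\ge T$. Put

$$\mu_t=\frac1{N_t}\sum_{j\in\mathcal V_t}\delta_{Z_{t,j}},\qquad \pi_t=\mathbb E\mu_t .$$

**Assumption 1 (Conditional Independence).** Given $\mathcal F_{t-1}$, the examples of round $t$ are independent.

This is He's second assumption, in the joint form that his proofs use. We place no condition on the communication graph.

### 3.2 Forgetting Profiles

**Definition.** Let $\theta:\{1,2,\dots\}\to[0,1]$ be nonincreasing. An RGP has *profile* $\theta$ if, for all $t,k$ and all measurable $A$,

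$$\big|\mathbb E[\mu_t(A)\mid\mathcal F_{t-k}]-\pi_t(A)\big|\le\theta(k)\quad\text{almost surely.}\tag{1}$$

We write $\tau(u)=\#\{k\ge1:\theta(k)>u\}$, which may be infinite.

He's uniform ergodicity implies (1) with $\theta(k)=\min\{1,2k_0\rho^k/N\}$, by the triangle inequality. Condition (1) concerns only the average vertex, so some vertices may never forget.

It also does not imply $\beta$-mixing. Take $N=1$, let $U,X_1,X_3,\dots$ be independent and uniform modulo one, and put $X_{2i}=X_{2i-1}+U$. Then $\theta(k)=0$ is admissible for $k\ge2$, although every pair $(X_{2i-1},X_{2i})$ reveals $U$.

### 3.3 Learning Theory

A hypothesis is a sequence $h=(h_1,\dots,h_T)$ of measurable classifiers $\mathbb X\to\{\pm1\}$. Let $\mathcal H$ be a countable set of hypotheses whose VC dimension, as a class on $[T]\times\mathbb X$, is at most $d\ge1$. He considers products $\prod_t\mathcal H_t$, of dimension $\sum_t\mathrm{vc}(\mathcal H_t)$. Our definition also allows one classifier shared by all rounds, in which case $d$ is the usual VC dimension. Set

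$$\widehat R(h)=\frac1T\sum_t\mu_t\{h_t(x)\ne y\},\qquad R(h)=\mathbb E\widehat R(h),\qquad \Delta=\sup_{h\in\mathcal H}|\widehat R(h)-R(h)| .$$

The excess risk of $h$ is $R(h)-\inf_{\mathcal H}R$. For ERM it is at most $2\Delta$. The cost of communication will be

$$\Psi(d,p)=\int_0^1\min\Big\{1,\sqrt{\frac{\tau(u)\,(d\log(e/u)+p)}T}\Big\}\,du .$$

## 4 Combinatorial Dimensions

This section gives two tools for adapted random measures. All proofs are in the appendices.

### 4.1 VC Combinatorics

Let $\mathcal C$ be a class of subsets of a finite set $S$, of VC dimension at most $d$. For a signed measure $D$ on $S$, write $|D|$ for its variation, $\|D\|=|D|(S)$, and $\|D\|_{\mathcal C}=\max_{A\in\mathcal C}|D(A)|$. Inequalities between measures are pointwise. Given a filtration, $\mathbb E_{i-1}$ denotes conditional expectation at step $i-1$.

We use two classical facts.

- By Sauer's lemma, $\mathcal C$ has at most $\sum_{i\le d}\binom Mi$ traces on $M$ points.
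- By Haussler (1995), for every probability $\pi$ and $\epsilon\in(0,1]$, the class contains an $\epsilon$-net for the distance $\pi(A\triangle A')$ with at most $e(d+1)(2e/\epsilon)^d$ elements.

**Lemma 1 (Poisson Comparison).** Let $\nu_1,\dots,\nu_m$ be adapted nonnegative measures of mass at most one. Suppose that $\sum_i\mathbb E_{i-1}\nu_i\le\Lambda$ almost surely, where $\Lambda$ is deterministic. Then

$$\mathbb E\exp\max_{A\in\mathcal C}\Big(\frac18\sum_i\nu_i(A)-\frac12\Lambda(A)\Big)\le\Big(e+\frac{2e\|\Lambda\|}d\Big)^d .$$

### 4.2 Chaining

**Lemma 2 (Dominated Martingales).** Let $D_1,\dots,D_m$ be martingale differences with values in the signed measures on $S$. Let $\pi$ be a deterministic probability, $\beta>0$ and $K\ge1$. Suppose that, almost surely,

$$\mathbb E_{i-1}e^{\|D_i\|/\beta}\le2\quad\text{for all }i,\qquad \sum_i\mathbb E_{i-1}|D_i|\le K\beta m\,\pi .$$

If $p\ge1$ and $H:=d\log(eK)+p\le m$, then $\|\sum_iD_i\|_{\mathcal C}$ has $L^p$ norm at most $C\beta\sqrt{mH}$.

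## 5 Consistency Guarantees

### 5.1 Empirical Risk Minimizer

**Theorem 3 (Arbitrary Profile).** For every RGP that satisfies Assumption 1 and has profile $\theta$, and every $p\ge1$,

$$\|\Delta\|_{L^p}\le C\Big(\sqrt{\frac{d+p}{NT}}+\Psi(d,p)\Big).\tag{2}$$

Consequently, with probability at least $1-\delta$, both $\Delta$ and the excess risk of every ERM obey a bound of the form (2) with $p=\log(e/\delta)$.

**Remark.** For fixed $d$ and $p$, the bound tends to zero as $T\to\infty$ whenever $\theta(k)\to0$. This proves He's conjecture that weaker conditions give uniform convergence. Without Assumption 1, the proof still gives (2) with $N$ replaced by $1$.

### 5.2 Sharpness

Let $\mathcal W=\mathcal W(\theta,N,T,d)$ be the supremum of $\mathbb E\Delta$ over all processes and classes allowed in Theorem 3. Our lower bounds use the halfspaces

$$h_w(x,b)=\operatorname{sign}(\langle w,x\rangle-b),\qquad (x,b)\in\mathbb R^d\times\mathbb R,\quad w\in\mathbb Q^d,\tag{3}$$

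with the same classifier in every round. This class has VC dimension $d$ (Wenocur and Dudley, 1981).

**Theorem 4 (Matching Lower Bound).** For every profile, all $N,d\ge1$ and all $T\ge2$,

$$\mathcal W\ge c\min\Big\{1,\sqrt{\frac d{NT}}\Big\}+c\min\Big\{1,\frac d{\log\log(8T)}\Big\}\Psi(d,0).$$

The bound is attained by the class (3) and by processes whose examples all have the same marginal law.

Thus $\mathcal W\asymp\min\{1,\sqrt{d/(NT)}\}+\Psi(d,0)$ for every profile once $d\ge\log\log(8T)$.

**Corollary 5.** Let $T\ge2$.

1. For every profile and every $N$,
$$\sup_{d,T}\sqrt{T/d}\;\mathcal W\asymp N^{-1/2}+\int_0^1\sqrt{\tau(u)\log(e/u)}\,du .$$
For $\theta(k)=ak^{-\gamma}$ with $0<a\le1$ and fixed $\gamma>0$, the rate $O(\sqrt{d/(NT)})$ therefore holds if and only if $\gamma>1/2$ and $a=O(1/\sqrt{N\log(eN)})$.

2. For $\theta(k)=a\rho^{k-1}$ with $0<a\le1$ and $0<\rho<1$, and for every $d\ge1$,
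$$\mathcal W\asymp\min\Big\{1,\sqrt{\frac d{NT}}\Big\}+a\min\Big\{1,\sqrt{\frac{d\log(e/a)}{(1-\rho)T}}\Big\}.$$
Moreover, $\Psi(d,p)\le Ca\sqrt{(d\log(e/a)+p)/((1-\rho)T)}$.

3. For $\theta(k)=k^{-\gamma}$ and $\log\log(8T)\le d\le T$, with constants depending on $\gamma$,
$$\mathcal W\asymp\begin{cases}\sqrt{d/T},&\gamma>1/2,\\ \sqrt{d/T}\,\log^{3/2}(eT/d),&\gamma=1/2,\\ \big(\tfrac dT\log\tfrac{eT}d\big)^\gamma,&0<\gamma<1/2.\end{cases}$$

**Remark.** Part 2 improves He's bound under his own assumption. Suppose that $N_t\equiv N$ and $a=2k_0\rho/N\le1$. For large $T$, communication contributes a term of order $\frac{k_0\rho}{1-\rho}\sqrt{p/(NT)}$ to his confidence bound. The corresponding term here is smaller by a factor of order $\sqrt{N/(1-\rho)}$. For fixed $k_0$ and $\rho$, our whole communication term is negligible next to the independent-sample term as $N\to\infty$.

**Theorem 6 (All Learners).** Let $T\ge2$ and $1\le d\le T$. Fix $N$, a profile, and any learner for the class (3), possibly randomized and improper.

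1. On some RGP allowed in Theorem 3, its expected excess risk is at least $c\Psi(0,d)$.
2. For each $\delta\le1/8$, on some such RGP its excess risk is at least $c\Psi(0,\log(e/\delta))$ with probability at least $\delta$.

So the exponent $1/2$ and the confidence term in $\Psi$ are unavoidable for every algorithm.

### 5.3 Product Classes

For product classes there is also a data-dependent bound, which needs no mixing matrix. With independent random signs $\sigma_j$, let

$$\widehat r_t=\mathbb E_\sigma\sup_{h\in\mathcal H_t}\frac1{N_t}\sum_j\sigma_jh(X_{t,j}).$$

Then $\widehat{\mathfrak R}=T^{-1}\sum_t\widehat r_t$ is the $\ell^1$ norm of He's empirical structural Rademacher complexity.

**Proposition 7.** In the setting of Theorem 3, let $\mathcal H=\prod_t\mathcal H_t$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$R(h)\le\widehat R(h)+\widehat{\mathfrak R}+\theta(1)+\frac3T\sqrt{\sum_t\frac{\log(1/\delta)}{2N_t}} .$$

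**Remark.** He's statement has no term like $\theta(1)$, but one is needed. Let one vertex draw independent fair labels, let all others copy its previous label, and let $\mathcal H_t$ consist of the two constants. His condition holds with $k_0=N$ and $\rho=1/2$. Here $R\equiv1/2$, $\min\widehat R\le1/N+1/T$ and $\widehat{\mathfrak R}\le N^{-1/2}$. For $N=16$, no remainder that vanishes as $T\to\infty$ can close the gap.

## 6 Open Problems and Future Work

1. For general profiles and $d<\log\log(8T)$, our bounds differ by a factor $O(\log\log(8T)/d)$.
2. The factor $\log(e/u)$ is necessary for uniform convergence. We do not know whether a suitable learner can avoid it.
3. The sharp rate remains open when (1) holds only on average over the past.

## 7 Conclusions

The cost of communication for uniform convergence is the integral $\Psi$, which depends only on how quickly a typical vertex forgets. It gives a necessary and sufficient condition for the independent-sample rate. That condition permits much stronger and longer-lived messages than uniform ergodicity does.

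## Appendix A. Proof of Lemma 1

Write $\Pi_\lambda$ for a Poisson process on $S$ with intensity $\lambda$. Let $\nu$ be a random nonnegative measure with $\|\nu\|\le1$ and mean $\lambda$. For every convex, coordinatewise increasing $f\ge0$,

$$\mathbb Ef(\nu)\le f(0)+\sum_z\frac{\lambda(z)}2\big(f(2\delta_z)-f(0)\big)\le\mathbb Ef(2\Pi_\lambda).\tag{4}$$

The first inequality holds because $\nu$ is a convex combination of $0$ and the measures $2\delta_z$, the latter with weights $\nu(z)/2$. For the second, list the points of $\Pi_\lambda$ in random order. A first point exists and equals $z$ with probability $(1-e^{-\|\lambda\|})\lambda(z)/\|\lambda\|\ge\lambda(z)/2$.

Put

$$F(\nu)=\exp\max_{A\in\mathcal C}\big(\nu(A)/8-\Lambda(A)/2\big),\qquad U(\nu,\lambda)=\mathbb EF(\nu+2\Pi_\lambda).$$

The function $U$ is convex and increasing in $\nu$. By (4) and the additivity of Poisson processes,

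$$U\Big(\sum_{i\le k}\nu_i,\ \Lambda-\sum_{i\le k}\mathbb E_{i-1}\nu_i\Big),\qquad k=0,\dots,m,$$

is a supermartingale. Let $\Pi,\Pi'$ be independent copies of $\Pi_\Lambda$. Monotonicity and Jensen's inequality give

$$\mathbb EF\Big(\sum_i\nu_i\Big)\le\mathbb EF(2\Pi)\le\mathbb E\max_{A\in\mathcal C}e^{\Pi(A)/4-\Pi'(A)/2}.$$

Condition on $\Pi+\Pi'$. Its $M$ points are assigned to $\Pi$ or $\Pi'$ by independent fair coins. Since $(e^{1/4}+e^{-1/2})/2<1$, the exponential has conditional mean at most one for each trace of $\mathcal C$. By Sauer's lemma, the last expectation is at most

$$\sum_{i\le d}\mathbb E\binom Mi=\sum_{i\le d}\frac{(2\|\Lambda\|)^i}{i!}\le e^d\max\{1,2\|\Lambda\|/d\}^d.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

For $W\ge0$, $a\ge0$ and $\lambda>0$, the inequality $y_+^p\le p^pe^y$ applied to $y=\lambda W-a$ shows that

$$\mathbb Ee^{\lambda W}\le e^a\quad\Longrightarrow\quad\|W\|_{L^p}\le(a+p)/\lambda.\tag{5}$$

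Rescale so that $\beta=1$, and put $M=\sum_iD_i$. Let $J\ge0$ be the least integer with $16^{-J}\le H/m$. For $0\le s\le J$, choose a $16^{-s}/K$-net $\mathcal N_s\subseteq\mathcal C$ with $\log|\mathcal N_s|\le C(s+1)H$. Let $A_s\in\mathcal N_s$ approximate $A\in\mathcal C$.

**The chain.** The links at stage $0$ are the functions $g=1_{A_0}$. At stage $s\ge1$ they are $g=1_{A_s}-1_{A_{s-1}}$. Fix a link at stage $s$, and put $y_i=\int|g|\,d|D_i|\le\|D_i\|$. Then

$$\sum_i\mathbb E_{i-1}y_i\le17\cdot16^{-s}m .$$

For $s=0$ this follows from the exponential moment, and for $s\ge1$ from domination. For $|\lambda|\le1/4$, Taylor's formula and Cauchy–Schwarz give

$$\mathbb E_{i-1}e^{\lambda D_i(g)}\le1+\lambda^2\mathbb E_{i-1}[y_i^2e^{y_i/4}]\le1+C\lambda^2(\mathbb E_{i-1}y_i)^{1/2},$$

where we used $\mathbb E_{i-1}[y_i^3e^{y_i/2}]\le C$. Since $\sum_i(\mathbb E_{i-1}y_i)^{1/2}\le5m4^{-s}$, the exponential supermartingale yields $\mathbb Ee^{\lambda M(g)}\le\exp(C\lambda^2m4^{-s})$.

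Take $\lambda_s=2^{s-3}\sqrt{H/m}$. This is at most $1/4$, because $2^J\le2(m/H)^{1/4}$. Summing over the links and both signs gives

$$\mathbb E\exp\big(\lambda_s\max_g|M(g)|\big)\le e^{C(s+1)H}.$$

By (5), stage $s$ contributes at most $C(s+1)2^{-s}\sqrt{mH}$ in $L^p$. These terms sum to at most $C\sqrt{mH}$.

**The remainder.** It remains to bound $\max_A\sum_i|D_i|(A\triangle A_J)$. Put $B=(m/H)^{1/4}$ and $\nu_i=B^{-1}|D_i|\,1\{\|D_i\|\le B\}$. The remainder is at most $BW+W'$, where

$$W=\max_A\sum_i\nu_i(A\triangle A_J),\qquad W'=\sum_i\|D_i\|\,1\{\|D_i\|>B\}.$$

For each $A'\in\mathcal N_J$, the class $\{A\triangle A':A\in\mathcal C\}$ has VC dimension at most $d$. Apply Lemma 1 to each of these classes with $\Lambda=Km\pi$. Since $\Lambda(A\triangle A_J)\le H$,

$$\mathbb Ee^{W/8}\le e^{H/2}|\mathcal N_J|(e+2eKm/d)^d\le\exp\big(CH\log(em/H)\big).$$

The last step uses $d\log(em/d)\le H\log(em/H)$, which holds because $d\le H\le m$. By (5),

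$$\|BW\|_{L^p}\le CBH\log(em/H)\le C\sqrt{mH}.$$

Finally, each summand $W_i'$ of $W'$ satisfies $\mathbb E_{i-1}e^{W_i'/2}\le1+2e^{-B/2}$. Hence

$$\|W'\|_{L^p}\le4me^{-B/2}+2p\le Cm/B^2+2p\le C\sqrt{mH}.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 3

**Reductions.** By monotone convergence we may take $\mathcal H$ finite. For each $t$, partition $\mathbb X\times\{\pm1\}$ by the error sets of the classifiers $h_t$. Let $S$ be the finite set of pairs (round, cell). View $\mu_t$ and $\pi_t$ as measures on the part of $S$ belonging to round $t$, and put $\pi=T^{-1}\sum_t\pi_t$. The error sets form a class $\mathcal C$ of VC dimension at most $d$, and

$$T\Delta=\Big\|\sum_t(\mu_t-\pi_t)\Big\|_{\mathcal C}.$$

Because $S$ is finite, (1) also holds for $\mathcal F_{t-k}$-measurable random subsets of $S$.

We may assume that $d+p\le NT$, since $\Delta\le1$. We may also assume that $\theta(1)\ge1/N$. Indeed, raising $\theta(1)$ to $1/N$ changes $\tau(u)$ only for $u<1/N$, and only from $0$ to $1$. By Cauchy–Schwarz, this adds at most $\sqrt{(2d+p)/(NT)}$ to $\Psi$.

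Define

$$H(u)=d\log(e/u)+p,\qquad \eta_l=2^{-l}\sum_{k\le2^l}\theta(k)\in(0,1].$$

The sequence $\eta_l$ is nonincreasing. Let $L\ge0$ be the least integer with $2^LH(\eta_L)\ge T$.

**Step 1: stopping the forecasts.** For $0\le l\le L$, put $P_{t,l}=\mathbb E[\mu_t\mid\mathcal F_{t-2^l}]$ and

$$G_{t,l}=\{z:P_{t,l'}(z)\le2\pi_t(z)\text{ for all }l\le l'\le L\}.$$

Put $P_{t,L+1}=\pi_t$ and $G_{t,L+1}=S$. The overshoot set $O_{t,l}=G_{t,l+1}\setminus G_{t,l}$ is $\mathcal F_{t-2^l}$-measurable. Define

$$Q_{t,l}=1_{G_{t,l}}P_{t,l}+1_{G_{t,l}^c}\,\mu_t,$$

$$D_{t,l}=Q_{t,l}-Q_{t,l+1}=1_{G_{t,l}}(P_{t,l}-P_{t,l+1})+1_{O_{t,l}}(\mu_t-P_{t,l+1}).$$

Telescoping gives

$$\mu_t-\pi_t=1_{G_{t,0}}(\mu_t-P_{t,0})+\sum_{l=0}^LD_{t,l}.\tag{6}$$

We have $\mathbb E[Q_{t,l}\mid\mathcal F_{t-2^l}]=P_{t,l}$ and $D_{t,l}=1_{G_{t,l+1}}(Q_{t,l}-P_{t,l+1})$. Since $Q_{t,l}\ge0$, it follows for $l<L$ that

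$$\mathbb E[D_{t,l}\mid\mathcal F_{t-2^{l+1}}]=0,\qquad\mathbb E\big[|D_{t,l}|\mid\mathcal F_{t-2^{l+1}}\big]\le2\cdot1_{G_{t,l+1}}P_{t,l+1}\le4\pi_t.\tag{7}$$

On $O_{t,l}$ we have $P_{t,l}>2\pi_t\ge P_{t,l+1}$. Thus $\pi_t(O_{t,l})\le(P_{t,l}-\pi_t)(O_{t,l})$. Also $\|P_{t,l}-P_{t,l+1}\|\le4\theta(2^l)$. Hence, for every $l\le L$,

$$\pi_t(O_{t,l})\le\theta(2^l),\qquad\|D_{t,l}\|\le6\theta(2^l)+\mu_t(O_{t,l}).\tag{8}$$

**Step 2: sampling noise.** Split each $\mathcal V_t$ into $N$ groups of size at most $2N_t/N$. The first term of (6) is the sum, over groups $I$, of

$$\frac{1_{G_{t,0}}}{N_t}\sum_{j\in I}\big(\delta_{Z_{t,j}}-\mathbb E[\delta_{Z_{t,j}}\mid\mathcal F_{t-1}]\big).$$

Reveal the groups in order, and reveal the rest of $\mathcal F_t$ together with the last group of round $t$. By Assumption 1, we obtain $NT$ martingale differences of norm at most $4/N$. Their conditional mean variations sum to at most $4T\pi$. Apply Lemma 2 with $m=NT$, $\beta=8/N$ and $K=1$. The contribution to $\|\Delta\|_{L^p}$ is at most $C\sqrt{(d+p)/(NT)}$.

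**Step 3: the mass of a block.** Fix $l\le L$, and put $n=2^l$ and $b=n\eta_l\ge1/N$. Consider the block $B_i=(in,(i+1)n]\cap[T]$, where $i\ge0$. Write $\mathbb E'$ for expectation given $\mathcal F_{in}$. We claim that

$$\mathbb E'\exp\Big(\frac1{32b}\sum_{t\in B_i}\|D_{t,l}\|\Big)\le2.\tag{9}$$

For $t\in B_i$, the set $O_{t,l}$ is $\mathcal F_{in}$-measurable. Let $a_t=P_{t,0}(O_{t,l})$, which is $\mathcal F_{t-1}$-measurable. For $s\in B_i$, (1) and (8) give

$$\sum_{t\in B_i,\,t\ge s}\mathbb E[a_t\mid\mathcal F_{s-1}]\le\sum_{t\in B_i,\,t\ge s}\big(\theta(n)+\theta(t-s+1)\big)\le2b .$$

Put $V=\sum_{t\in B_i}a_t$. We use Khas'minskii's classical moment argument:

$$\mathbb E'V^q\le q!\sum_{t_1\le\dots\le t_q}\mathbb E'[a_{t_1}\cdots a_{t_q}]\le q!\,(2b)^q .$$

For the second inequality, condition on $\mathcal F_{t_{q-1}-1}$, sum over $t_q$, and repeat. It follows that $\mathbb E'e^{V/(4b)}\le2$.

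By Assumption 1 and the inequality $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\big[e^{\lambda\mu_t(O_{t,l})}\mid\mathcal F_{t-1}\big]\le e^{2\lambda a_t}\qquad(0\le\lambda\le N).\tag{10}$$

So $M=\sum_{t\in B_i}\mu_t(O_{t,l})$ satisfies $\mathbb E'e^{\lambda M-2\lambda V}\le1$. Take $\lambda=1/(8b)\le N$. Cauchy–Schwarz gives $\mathbb E'e^{M/(16b)}\le\sqrt2$. By (8), the sum in (9) is at most $6b+M$. The left side of (9) is therefore at most $e^{3/16}2^{1/4}<2$.

**Step 4: the levels $l<L$.** The block sum $\sum_{t\in B_i}D_{t,l}$ is $\mathcal F_{(i+1)n}$-measurable. By (7), it is centered given $\mathcal F_{(i-2)n}$. Each residue class of $i$ modulo $3$ is therefore a martingale difference sequence, whose conditional mean variations sum to at most $4T\pi$.

Pad each sequence with zeros to length $m=\lceil T/n\rceil$. Since $l<L$, we have $H(\eta_l)\le m\le2T/n$. By (9), Lemma 2 applies with $\beta=32n\eta_l$ and $K=1/\eta_l$. Level $l$ thus contributes at most $C\eta_l\zeta_l$ to $\|\Delta\|_{L^p}$, where

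$$\zeta_l=\min\big\{1,\sqrt{2^lH(\eta_l)/T}\big\}.$$

**Step 5: the top level.** Here $\zeta_L=1$. Suppose first that $L\ge1$, so that $2^Lp<2T$. Iterating (9) over consecutive blocks and using (5) gives

$$\Big\|\sum_t\|D_{t,L}\|\Big\|_{L^p}\le32\cdot2^L\eta_L\big(\lceil T/2^L\rceil+p\big)\le CT\eta_L .$$

If $L=0$, then $a_t\le2\theta(1)=2\eta_0$. Use (8), then (10) with $\lambda=N$, and then (5). The same norm is at most $10T\eta_0+p/N$. In both cases, the contribution to $\|\Delta\|_{L^p}$ is at most $C\eta_L+\sqrt{p/(NT)}$.

**Step 6: summation.** Put $\omega_l(u)=\min\{1,2^{-l}\tau(u)\}$. Then $\eta_l=\int_0^1\omega_l(u)\,du$, so

$$\sum_{l\le L}\eta_l\zeta_l=\int_0^1\sum_{l\le L}\omega_l(u)\zeta_l\,du .$$

The quantity $2^lH(\eta_l)$ at least doubles at each step and is below $T$ for $l<L$. Hence the integrand is at most $\sum_{l\le L}\zeta_l\le5$. It vanishes when $\tau(u)=0$.

Suppose that $1\le\tau(u)<\infty$. Since $\omega_l$ is nonincreasing in $u$, we have $\eta_l\ge u\,\omega_l(u)$. This gives $H(\eta_l)\le H(u)\log(e/\omega_l(u))$. The integrand is therefore also at most

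$$\sqrt{\frac{H(u)}T}\sum_{l\ge0}2^{l/2}\omega_l(u)\sqrt{\log(e/\omega_l(u))}\le C\sqrt{\frac{\tau(u)H(u)}T},$$

as one sees by splitting the sum at $2^l=\tau(u)$. Thus $\sum_{l\le L}\eta_l\zeta_l\le C\Psi(d,p)$, which proves (2). Markov's inequality gives $\mathbb P(\Delta>e\|\Delta\|_{L^p})\le e^{-p}$, and hence the tail bound.

Assumption 1 was used only in Step 2 and in (10). With $N$ replaced by $1$, both hold without it. $\blacksquare$

## Appendix D. Proof of Theorem 4

**The first term.** Take independent examples with fair labels and features uniform on the shattered points $(e_i,0)$, for $i\le d'=\min\{d,NT\}$. Let $S_i$ be the sum of the labels at point $i$. Then $\mathbb ES_i^2=NT/d'\ge1$ and $\mathbb ES_i^4\le4(NT/d')^2$. Hölder's inequality gives $\mathbb E|S_i|\ge\frac12\sqrt{NT/d'}$. Since $\Delta=\sum_i|S_i|/(2NT)$, the first term follows.

For the second term, we may assume that $T$ is a power of two. Otherwise, run the construction up to the largest power of two below $T$ and fill the remaining rounds with independent examples of the same marginal law.

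**Step 1: scales.** Let $D$ be the largest power of two not exceeding $\min\{\max\{1,d/7\},T/2\}$. Define $r_*$ by $D2^{r_*}=T/2$. If $r_*\ge1$, then $D\ge d/14$. Partition $(0,1]$ into the intervals

$$J_r=(8^{1-2^{r+1}},8^{1-2^r}]\quad(0\le r<r_*),\qquad J_{r_*}=(0,8^{1-2^{r_*}}].$$

Let $\psi(u)$ be the integrand of $\Psi(d,0)$. We prove that every nonempty $\mathcal R\subseteq\{0,\dots,r_*\}$ with $|\mathcal R|\le D$ satisfies

$$\mathcal W\ge c\sum_{r\in\mathcal R}\int_{J_r}\psi(u)\,du.\tag{11}$$

This implies the theorem. Indeed, $\psi$ vanishes for $u\ge\theta(1)$, and $\Psi(d,0)\ge\theta(1)/\sqrt T$. So at least half of the integral comes from $[\theta(1)/(2\sqrt T),\theta(1)]$. This interval meets at most $C\log\log(8T)$ of the $J_r$. Keep the $D$ of them that contribute most, or all of them if there are fewer.

**Step 2: the schedule.** For $r\in\mathcal R$, put

$$q_r=\min\{2^r,D\},\qquad d_r=\frac D{q_r},\qquad n_r=\frac T{q_r2^r}\ge2,\qquad o_r=2\sum_{r'\in\mathcal R,\ r'<r}d_{r'}.$$

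For $0\le\ell<q_r$, define a time window and a set of $d_r$ coordinates:

$$W_{r,\ell}=\Big(\frac TD\ell d_r,\ \frac TD(\ell+1)d_r\Big],\qquad Q_{r,\ell}=\{i\in\mathbb Z:\ell d_r<i+o_r\le(\ell+1)d_r\}.$$

If $D=1$, one coordinate is used. Otherwise, the number used is at most $D+2\sum_{r\in\mathcal R}(D2^{-r}+1)\le7D\le d$. We identify them with coordinates of $\mathbb R^d$.

Cut $W_{r,\ell}$ into $2^r$ consecutive *epochs* of length $n_r$. Assign them the *depths* $2^r,\dots,2^{r+1}-1$ in order. Each such epoch $E$ *uses* the coordinates $Q_E=Q_{r,\ell}$, and we write $s(E)$ for its depth. The schedule has the following property.

> $(*)$ The epochs that use a given coordinate are disjoint in time, and their depths increase strictly with time.

Within one scale this is clear. If $r<r'$ and $i\in Q_{r,\ell}\cap Q_{r',\ell'}$, then

$$(\ell+1)d_r<i+o_r+d_r\le i+o_{r'}-d_{r'}\le\ell'd_{r'},$$

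because $o_{r'}-o_r\ge2d_r\ge d_r+d_{r'}$. So $W_{r,\ell}$ precedes $W_{r',\ell'}$, which proves $(*)$.

**Step 3: the process.** Let $g_1,\dots,g_T$ be independent standard Gaussian vectors in $\mathbb R^d$. The vector $g_t$ is the message broadcast at the end of round $t$. For a set $I$ of rounds, let $g(I,Q)$ be the projection of $|I|^{-1/2}\sum_{t\in I}g_t$ onto the coordinates $Q$. Put

$$w=\sum_E2^{-s(E)}g(E,Q_E).$$

Let $w_E$ be the part of this sum over epochs that end before $E$ begins. Write $[y]$ for the representative of $y$ modulo $2$ in $[-1,1)$.

In round $t$, each vertex does the following with fresh private randomness.

1. Draw a fair label $Y$ and a uniform $\xi\in[-1,1)$. Select each pair $(r,\ell)$ with probability $p_r=2^{-r-1}/q_r$. With the remaining probability, output $((0,\xi),Y)$ and stop.
2. Let $E$ be the epoch of scale $r$ that contains $t$. Put $u=8p_r|\xi|$ and $k=\min\{\tau(u),n_r/2\}$. The vertex *listens* if $t\in W_{r,\ell}$, $t$ is in the second half of $E$, $u\in J_r$, and $k\ge1$.
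3. If it listens, put $v=g(\{t-k,\dots,t-1\},Q_{r,\ell})$. Otherwise let $v$ be a fresh standard Gaussian vector on $Q_{r,\ell}$.
4. Output $((x,b),Y)$, where $x=Yv/\sqrt{d_r}$ and $b=[\langle w_E,x\rangle+\xi]$.

Let $\mathcal F_t$ be generated by all randomness up to round $t$. Assumption 1 holds by construction.

We have $p_r\ge2^{-2r-1}$ and $2r\le2^r$. Hence every $u\in J_r$ satisfies

$$\frac u{8p_r}\le2^{-(2^{r+1}-1)}\le2^{-s(E)}\le\frac12.\tag{12}$$

In particular, the joint density of selecting a given $(r,\ell)$ and obtaining the value $u$ equals $1/8$ throughout $J_r$.

To check the profile, consider an ideal vertex that always uses a fresh $v$. Its offset $b$ is uniform and independent of $(x,Y)$ and of the past. Its example therefore has a fixed conditional law $\pi$, under which the label is fair and independent of the feature.

For a listening vertex, $w_E$ is $\mathcal F_{t-k-1}$-measurable, and $v$ is a standard Gaussian vector independent of $\mathcal F_{t-k-1}$. Condition on $(r,\ell,\xi)$ and on $\mathcal F_{t-j}$. The real and ideal examples then have the same law, unless the vertex listens with $k\ge j$. That event has probability at most

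$$\tfrac18\big|\{u\in(0,1]:\tau(u)\ge j\}\big|=\theta(j)/8 .$$

For $j=t$ the event is impossible, so every marginal equals $\pi$. Thus (1) holds, even for each vertex separately, and every classifier has risk $1/2$.

**Step 4: correlation with $h_w$.** Almost surely no example lies on the hyperplane of $w$, so some rational vector gives the same predictions. Hence

$$\mathbb E\Delta\ge\frac1{2T}\sum_t\mathbb E[Y_{t,1}h_w(X_{t,1})].\tag{13}$$

A vertex that does not listen contributes zero, since its label is independent of its feature and of $w$.

Consider a listening vertex. Condition on $r,\ell,u$ and $v$, and put

$$s=s(E),\qquad\alpha=\sqrt{k/n_r}\le2^{-1/2},\qquad\kappa=|v|^2/d_r,\qquad V=\langle w_E,v\rangle/\sqrt{d_r},\qquad\xi'=Y\xi .$$

Almost surely,

$$Y(\langle w,x\rangle-b)=\frac{\langle w-w_E,v\rangle}{\sqrt{d_r}}+\Xi,\qquad\Xi=V-[V+\xi'].$$

We can write $g(E,Q_E)=\alpha v+\sqrt{1-\alpha^2}\,v'$, where $v'$ is an independent standard Gaussian vector on $Q_E$. By $(*)$, the other terms of $w-w_E$ on $Q_E$ come from rounds after $E$. Their sum has independent centered Gaussian coordinates of variance at most $4^{-s}/3$. So the first term on the right is Gaussian and independent of $\Xi$, with mean and variance

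$$M=2^{-s}\alpha\kappa\sqrt{d_r},\qquad\sigma^2\in\big[\tfrac12\kappa4^{-s},\ \tfrac43\kappa4^{-s}\big].$$

Likewise, $V$ is centered Gaussian with variance at most $\kappa/3$, and $\xi'$ has an independent fair sign. Therefore $\Xi$ is symmetric. With $G$ an independent standard normal variable, the conditional correlation equals

$$\mathbb E\operatorname{sign}(M+\sigma G+\Xi)=\mathbb P(|\sigma G+\Xi|<M)\ge0 .$$

The event $1/4\le\kappa\le4$ has probability at least $c$. Given such a $v$, the event $|V|<1/2$ also has probability at least $c$. On it, (12) gives $\Xi=-\xi'$ and $|\Xi|\le2^{-s}$. Since $\sigma\asymp2^{-s}$, the density of $\sigma G+\Xi$ is then at least $c2^s$ on $[-2^{-s},2^{-s}]$.

Averaging over $v$ and using $d_r/n_r=D2^r/T$, the correlation at the value $u$ is at least

$$c\min\{1,\alpha\sqrt{d_r}\}\ge c\min\Big\{1,\sqrt{\frac{\tau(u)D2^r}T}\Big\}\ge c\,\psi(u).$$

For $r<r_*$, the last step uses $D\ge d/14$ and $\log(e/u)\le5\cdot2^r$ on $J_r$. For $r=r_*$, it uses $D2^r=T/2$ and $\tau(u)\ge1$.

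At each scale, half of the rounds lie in second halves of epochs. Integrating over $u$ with density $1/8$ in (13) proves (11). $\blacksquare$

## Appendix E. Proof of Corollary 5

All upper bounds on $\mathcal W$ use (2) with $p=1$ and $\Psi(d,1)\le\sqrt2\,\Psi(d,0)$.

**Part 1.** For the upper bound, drop the minimum in $\Psi$. For the lower bound, take $T=d^2\to\infty$ in Theorem 4 and use monotone convergence.

If $\theta(k)=ak^{-\gamma}$, then $\tau(u)\asymp(a/u)^{1/\gamma}$ on $(0,a)$, and $\tau$ vanishes elsewhere. The integral is infinite for $\gamma\le1/2$. For fixed $\gamma>1/2$ it has order $a\sqrt{\log(e/a)}$.

**Part 2.** For $u<a$,

$$\tau(u)=\Big\lceil\frac{\log(a/u)}{\log(1/\rho)}\Big\rceil\le\frac{\log(ea/u)}{1-\rho}.$$

Substituting $u=ay$ gives the stated bound on $\Psi(d,p)$, and trivially $\Psi\le a$. On $(a/8,a/e)$ we have $\tau(u)\ge1/(2(1-\rho))$. This interval meets at most two of the $J_r$, so (11) with a single scale gives the lower bound for every $d$.

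**Part 3.** The integrand has order $\min\{1,u^{-1/(2\gamma)}\sqrt{d\log(e/u)/T}\}$. Split the integral at $u=(\frac dT\log\frac{eT}d)^\gamma$, where the two terms of the minimum are comparable, and integrate each piece. $\blacksquare$

## Appendix F. Proof of Theorem 6

Let the messages $g_t$ be independent with law $\mathcal N(m,I_d)$, and fix an integer $1\le k_*\le T/2$. Each vertex draws a fair label $Y$ and a uniform $u\in(0,1)$, and puts $k=\min\{\tau(u),k_*\}$. If $t>T/2$ and $k\ge1$, its feature is

$$\Big(Yk^{-1/2}\sum_{s=t-k}^{t-1}g_s,\ 0\Big).$$

Otherwise its feature is zero, and every classifier errs with probability $1/2$. Given $k<j$, the example is independent of $\mathcal F_{t-j}$. Since $\mathbb P(k\ge j)\le\theta(j)$, this RGP has profile $\theta$. It also satisfies Assumption 1.

We may reveal all messages to the learner, after which the examples carry no further information about $m$. Let $\Phi$ be the standard normal distribution function.

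**Part 1.** Take $k_*=\max\{1,\lfloor T/(2d)\rfloor\}$, so that $T/(4d)\le k_*\le T/d$. Give $m$ the prior $\mathcal N(0,I_d/T)$. The posterior is $\mathcal N(\widehat m,I_d/(2T))$, and $\widehat m$ has the law of $m/\sqrt2$.

Consider a test example with $t>T/2$ and a given $k\ge1$. Given the messages and $Y$, its vector $x$ has law $\mathcal N(Y\sqrt k\,\widehat m,(1+k/(2T))I_d)$. So the learner's posterior error is at least $\Phi(-\sqrt k|\widehat m|)$. The halfspace $h_m$ has error $\Phi(-\sqrt k|m|)$, and rational vectors approach its risk. The expected difference is at least

$$\mathbb E\big[\Phi(\sqrt k\,|m|)-\Phi(\sqrt{k/2}\,|m|)\big]\ge c\sqrt{kd/T}\ge c\min\{1,\sqrt{d\,\tau(u)/T}\}.$$

Here we used $kd\le T$ and the fact that $T|m|^2/d\in[1/4,4]$ with probability at least $c$. Integrate over $u$ and average over rounds. Some value of $m$ does at least as badly as the prior average.

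**Part 2.** Use one coordinate and $k_*=\lfloor T/2\rfloor$. Put $y=\log(1/(4\delta))\asymp\log(e/\delta)$ and $m=\pm\sqrt{y/(2T)}$. The two laws of the messages have Kullback–Leibler divergence $y$.

Changing the sign of $m$ flips the label in each marginal law, so the two risks satisfy $R_+(h)+R_-(h)=1$ for every $h$. Under either sign, some halfspace has risk at most $1/2-c\Psi(0,y)$.

Given the learner's output $\widehat h$, guess the sign $+$ exactly when $R_+(\widehat h)<1/2$. A wrong guess means that the true risk is at least $1/2$, so the excess risk is at least $c\Psi(0,y)$. The inequality of Bretagnolle and Huber (1979) states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Under one of the two signs, the guess is therefore wrong with probability at least $e^{-y}/4=\delta$. $\blacksquare$

## Appendix G. Proof of Proposition 7

Put

$$f_t=\sup_{h\in\mathcal H_t}\big(\mathbb E[\mu_t\mid\mathcal F_{t-1}]-\mu_t\big)\{h(x)\ne y\}-\widehat r_t .$$

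Given $\mathcal F_{t-1}$, the examples of round $t$ are independent. Symmetrization for the loss $(1-yh(x))/2$ gives $\mathbb E[f_t\mid\mathcal F_{t-1}]\le0$.

Changing one example changes $f_t$ by at most $3/N_t$. The bounded differences inequality gives $\mathbb E[e^{\lambda f_t}\mid\mathcal F_{t-1}]\le e^{9\lambda^2/(8N_t)}$ for $\lambda\ge0$. Iterate over $t$ and optimize $\lambda$. With probability at least $1-\delta$,

$$\sum_tf_t\le3\sqrt{\sum_t\frac{\log(1/\delta)}{2N_t}} .$$

Finally, (1) with $k=1$ gives $R(h)-\widehat R(h)\le\theta(1)+\widehat{\mathfrak R}+T^{-1}\sum_tf_t$ for every $h\in\mathcal H$. $\blacksquare$
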